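\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}

\title{A Short Proof of Consistency for Attention-Based Node Regression\\ on Contaminated Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the covariates makes least squares inconsistent. Laha, Liu and Austern showed that a graph attention rule restores consistency when one also observes a random geometric graph on the latent covariates, even if most observed edges are Erd\H{o}s--R\'enyi (ER) noise. Their proof uses multivariate moderate deviations and Freedman's inequality for matrix martingales. We give a self-contained proof that needs neither. It consists of one Gaussian integration by parts and two second-moment computations, and the only result it quotes is the scalar Bernstein inequality. It recovers their rate of convergence for the same estimator, and it relaxes the upper bound on the dimension from $n^{\min\{\alpha,1/3\}}$ to $n^{\min\{\alpha,1/2\}}$, where $n^\alpha$ is roughly the geometric degree.
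\end{abstract}

\section{Introduction}

An attention layer \cite{GAT} lets each node of a graph choose which neighbours to average over. Laha, Liu and Austern \cite{LLA} exhibited a regression problem in which this choice removes a bias. Node $i$ has a response $y_i=\bm x_i^\top\bm\beta+\varepsilon_i$, but its covariate $\bm x_i\in\bbR^d$ is seen only through additive noise. Edges join nodes whose latent covariates have a large inner product, and further edges are added at random. Their attention rule selects neighbours using one half of the noisy coordinates and averages the other half, which gives a proxy $\bm\lambda_i$ for $\bm x_i$. Their main theorem \cite[Theorem~4.2, with a rate in Theorem~B.2]{LLA} says that least squares on these proxies is consistent for $\bm\beta$.

Any proof must deal with two things. The selected neighbours are drawn from a rare event, so their mean has to be computed with small relative error. Also, the rows of the proxy matrix $\bm\Lambda$ are dependent, and row-by-row bounds are too weak to control $(\bm\Lambda^\top\bm\Lambda)^{-1}$. In \cite{LLA} the first is handled by a bivariate moderate deviation theorem, derived from the Wasserstein bounds of \cite{FK}. The second is handled by resampling nodes and applying the matrix Freedman inequality \cite{Tropp} twice. The supporting material takes up five appendices and about forty auxiliary statements.

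Our proof has three lemmas. It rests on the following observations.
\begin{enumerate}
\item \emph{The mean of a selected neighbour has an exact formula.} Given both the latent and the noisy covariate of node $i$, the edge test and the attention test are half-spaces for a Gaussian vector. Integration by parts shows that the mean of each averaged block is a scalar multiple of the same block of $\bm x_i$. No normal approximation is needed.
\item \emph{The matrix $\bm\Lambda^\top\bm\Lambda$ need not be estimated.} A lower bound on the smallest singular value of $\bm\Lambda$ is enough. It follows from $\bm X^\top\bm\Lambda\approx n\sigma_x^2\bm I$, where $\bm X$ is the latent design, and this relation is linear in the proxies.
\item \emph{A variance computation proves this relation.} After we centre the averages and replace each random degree by its conditional mean, the fluctuation of $\bm X^\top\bm\Lambda$ is a sum over pairs of nodes. We bound its Frobenius norm by expanding the square.
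\end{enumerate}
The results are stated in Section~\ref{sec:main} and proved in full in Appendices~\ref{app:notation}--\ref{app:lemmas}. No result of \cite{LLA} is assumed.

\paragraph{Notations.}
A vector $\bm v\in\bbR^d$ is split into blocks $\bm v^{(1)},\bm v^{(2)}$ of lengths $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Implied constants depend only on the fixed parameters of the model, and $n$ is always taken large enough.

\section{Related work}

\textbf{Message passing and attention.}
The model, the estimator and the consistency theorem are due to \cite{LLA}, and we know of no other proof of the theorem. We keep three ideas from their argument: screened ER neighbours contribute mean zero, they are outnumbered by screened geometric neighbours, and invariance under block rotations turns a norm bound into a bound in a fixed direction. Earlier, Liu and Austern \cite{LA} used a shallow graph neural network to match noisy copies of a geometric graph.

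\medskip\noindent
\textbf{Latent-position random graphs.}
Spectral recovery of latent vectors or their inner products from a thresholded graph is studied in \cite{LS,FZ,MM}. These papers bound kernel matrices in operator norm, by the trace method or by decoupling and matrix concentration. Our argument requires no spectral bound on the graph. Conditioning on one endpoint to make an inner product Gaussian is standard, and is done in \cite{LLA,FZ,MM}.

\medskip\noindent
\textbf{Classical tools.}
Formula \eqref{eq:stein} is a case of Stein's identity \cite{Stein}, and of Tallis's formula for truncated normal means \cite{Tallis}. Replacing a random denominator by its mean is the usual treatment of ratio estimators \cite{Cochran}. Lemma~\ref{lem:pairs} follows Hoeffding's variance computation for $U$-statistics \cite{Hoeffding}, and its truncation step is the one behind the level-1 inequality \cite[Chapter~5]{OD}. The matrix $\bm X$ plays the role of an instrumental variable \cite{Fuller}, though only in the analysis.

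\section{Node regression on random graphs}\label{sec:model}

\subsection{Covariates and responses}
For $i\in[n]=\{1,\dots,n\}$, let $\bm x_i\sim N(\bm0,\sigma_x^2\bm I_d)$, $\bm\eta_i\sim N(\bm0,\sigma_\eta^2\bm I_d)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$, all independent, with $\sigma_x>0$. The observed covariates and responses are
\[
\bm z_i=\bm x_i+\bm\eta_i,\qquad y_i=\bm x_i^\top\bm\beta+\varepsilon_i .
\]
Let $\bm X\in\bbR^{n\times d}$ have rows $\bm x_i^\top$, so that the response vector is $\bm Y=\bm X\bm\beta+\bm\varepsilon$.

\subsection{Graph distribution}
For each unordered pair of distinct nodes let $e_{ij}=e_{ji}$ be a Bernoulli$(p_n)$ variable, independent of everything else. The neighbourhood of node $i$ is
\[
N_i=\{j\ne i:\ \bm x_i^\top\bm x_j\ge\sigma_x^2t_n\sqrt d\ \text{ or }\ e_{ij}=1\}.
\]

\subsection{Asymptotic regime and parameters}
The three variances and $\alpha,\gamma\in(0,1)$ are fixed, $\|\bm\beta\|$ is bounded by a fixed constant, and
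\[
t_n=\sqrt{2(1-\alpha)\log n},\qquad p_n=n^{\gamma-1}.
\]
Throughout the paper we assume
\begin{equation}\label{eq:regime}
\gamma<\alpha+\frac{\sigma_x^4(1-\alpha)}{2(\sigma_x^2+\sigma_\eta^2)^2},
\qquad (\log n)^3\ll d\ll n^\alpha .
\end{equation}

\paragraph{Problem statement.}
The task is to estimate $\bm\beta$ from the graph and the pairs $(\bm z_i,y_i)$.

\section{Main results}\label{sec:main}

\subsection{Estimation through attention-based proxies}
We recall Algorithm~1 of \cite{LLA}. For $k\in\{1,2\}$, set
\[
w_{ij,k}=\indic\bigl\{\bm z_i^{(k)\top}\bm z_j^{(k)}\ge\sigma_x^2t_n\sqrt d/2\bigr\},
\qquad
\bm\lambda_i^{(k)}=\frac{\sqrt d}{t_n}\,
\frac{\sum_{j\in N_i}w_{ij,3-k}\,\bm z_j^{(k)}}{\sum_{j\in N_i}w_{ij,3-k}},
\]
with $\bm\lambda_i^{(k)}=\bm0$ when the denominator vanishes. Let $\bm\Lambda\in\bbR^{n\times d}$ have rows $\bm\lambda_i^\top$. The estimator is
\[
\hat{\bm\beta}_\lambda=(\bm\Lambda^\top\bm\Lambda)^{-1}\bm\Lambda^\top\bm Y .
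\]
We set it to $\bm0$ if the inverse does not exist.

\subsection{Estimation guarantee}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and $d\ll n^{1/2}$. Then $\bm\Lambda^\top\bm\Lambda$ is invertible with probability tending to one, and
\[
\|\hat{\bm\beta}_\lambda-\bm\beta\|=O_\bbP(\delta_n),
\qquad\text{where}\quad
\delta_n=\frac1{t_n}+\sqrt{\frac{d}{t_nn^\alpha}}\longrightarrow0 .
\]
\end{theorem}

Theorem~4.2 of \cite{LLA} asserts consistency under \eqref{eq:regime} and $d\ll n^{1/3}$. The rate in their Theorem~B.2 is $\delta_n$ plus four further nonnegative terms. Theorem~\ref{thm:main} therefore contains both statements. Its proof is in Appendix~\ref{app:key}.

\subsection{Auxiliary results on denoising and prediction}
The next two statements are by-products and are not used to prove Theorem~\ref{thm:main}. The first gives Lemma~4.5 of \cite{LLA}.

\begin{corollary}\label{cor:denoise}
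Under \eqref{eq:regime}, $\bbE\|\bm\lambda_i-\bm x_i\|^2\lesssim d\,\delta_n^2$.
\end{corollary}

For the second, add a node $n+1$ to the model, keeping $t_n$ and $p_n$. Compute $\bm\lambda_{n+1}$ in the enlarged graph, and keep the estimate $\hat{\bm\beta}_\lambda$ fitted on the original graph. Let $\mathcal F_n$ be generated by all variables of the original $n$-node model.

\begin{corollary}\label{cor:predict}
Under the assumptions of Theorem~\ref{thm:main},
\[
\bbE\bigl[(y_{n+1}-\bm\lambda_{n+1}^\top\hat{\bm\beta}_\lambda)^2\mid\mathcal F_n\bigr]=\sigma_\varepsilon^2+O_\bbP(\delta_n^2).
\]
\end{corollary}

Theorem~4.3 of \cite{LLA} concerns a different predictor, which refits after deleting the neighbours of the new node. The retained sample then depends on $\bm x_{n+1}$, and we make no claim about that variant. Their lower bound for networks without attention (Theorem~4.4) is a separate result, which we do not revisit.

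\section{Discussion}
The proof shows what each hypothesis is for. The bound on $\gamma$ makes the ER term in \eqref{eq:q} negligible. The condition $d\gg(\log n)^3$ makes all conditional expected degrees comparable, and $d\ll n^\alpha$ lets us substitute them for the actual degrees. The condition $d\ll n^{1/2}$ enters only because two $d\times d$ error matrices are measured in Frobenius norm. We leave open whether it can be dropped when $\alpha>1/2$.

\appendix

\section{Conventions and notations}\label{app:notation}

\paragraph{Scaling.}
Dividing every $\bm x_i,\bm\eta_i$ by $\sigma_x$ and multiplying $\bm\beta$ by $\sigma_x$ preserves the graph, the weights and the responses, and multiplies $\hat{\bm\beta}_\lambda$ by $\sigma_x$. So we take $\sigma_x=1$, and write
\[
t=t_n,\quad p=p_n,\quad s^2=1+\sigma_\eta^2,\quad
\rho=\frac1{\sqrt2\,s^2},\quad c=\frac{\sqrt d}{t},\quad m=\frac{n^\alpha}{t},\quad \xi_i=(\bm x_i,\bm z_i).
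\]
Then $\varphi(t)\asymp n^{\alpha-1}=tm/n$, and the condition on $\gamma$ reads $\gamma-\rho^2(1-\alpha)<\alpha$.

\paragraph{Typical nodes.}
Let $T_i$ be the event that, for both $k=1,2$, the numbers
\[
\|\bm x_i^{(k)}\|^2,\qquad \bm x_i^{(k)\top}\bm z_i^{(k)},\qquad \|\bm z_i^{(k)}\|^2/s^2
\]
lie within $d/t^2$ of their common mean $d_k$. Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin} states that a sum of $\ell$ i.i.d.\ sub-exponential variables deviates from its mean by at least $u$ with probability at most $2\exp(-c_0\min\{u^2/\ell,u\})$, where $c_0>0$ depends only on their law. Hence $\bbP(T_i^c)\le12\exp(-c_0d/t^4)$. This is smaller than every power of $n$, because $d/t^4\gg\log n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:atypical}
\bbE\bigl[(1+\|\bm x_i\|^2+\|\bm z_i\|^2)\indic_{T_i^c}\bigr]\le n^{-10}.
\end{equation}

\paragraph{Mean and fluctuation of a proxy.}
Fix a block $k$, which we omit from the scalar notation. For $j\ne i$, let
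\[
A_{ij}=A_{ji}=\indic\{j\in N_i\}\,w_{ij,3-k},\qquad
D_i=\sum_{j\ne i}A_{ij},\qquad q_i=\bbE[A_{ij}\mid\xi_i],\qquad m_i=(n-1)q_i .
\]
Define
\[
\bm\mu_i^{(k)}=\bbE[c\bm z_j^{(k)}\mid\xi_i,A_{ij}=1],\qquad
\bm r_i^{(k)}=\indic_{T_i}\bigl(\bm\lambda_i^{(k)}-\bm\mu_i^{(k)}\bigr).
\]
Replacing the denominator $D_i$ by $m_i$ in this centred average gives
\begin{equation}\label{eq:linear}
\tilde{\bm r}_i^{(k)}=\frac{D_i}{m_i}\,\bm r_i^{(k)}
=\frac{\indic_{T_i}}{m_i}\sum_{j\ne i}A_{ij}\bigl(c\bm z_j^{(k)}-\bm\mu_i^{(k)}\bigr).
\end{equation}
Join the two blocks to form $\bm\mu_i,\bm r_i,\tilde{\bm r}_i\in\bbR^d$. Let $\bm B,\bm R,\tilde{\bm R}\in\bbR^{n\times d}$ have rows $(\bm\mu_i-\bm x_i)^\top$, $\bm r_i^\top$ and $\tilde{\bm r}_i^\top$ respectively.

\paragraph{Rotations.}
Apply one orthogonal matrix $\bm Q=\operatorname{diag}(\bm Q_1,\bm Q_2)$, with blocks of sizes $d_1,d_2$, to all $\bm x_i$ and $\bm z_i$. This preserves their joint law, the graph, the weights and the events $T_i$. Call a vector-valued function $\bm v$ of the $\xi_i$ and $e_{ij}$ \emph{equivariant} if every such transformation sends it to $\bm Q\bm v$. The vectors $\bm\lambda_i$, $\bm\mu_i$ and $\bm r_i$ are equivariant. Each block of an equivariant vector has a rotation-invariant law, so its second-moment matrix is a multiple of the identity. Therefore
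\begin{equation}\label{eq:isotropy}
\bbE(\bm v^\top\bm\beta)^2\le2\sum_{k=1}^2\frac{\|\bm\beta^{(k)}\|^2}{d_k}\,\bbE\|\bm v^{(k)}\|^2\lesssim\frac{\bbE\|\bm v\|^2}{d}.
\end{equation}

\section{Key results}\label{app:key}

Here we deduce the results of Section~\ref{sec:main} from the three lemmas of Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:atypical}, all the events $T_i$ hold with probability tending to one. When they do, Lemma~\ref{lem:mean}(b) shows that each column block of $\bm B$ is the same block of $\bm X$, multiplied on the left by a diagonal matrix with entries $O(1/t)$. Also $\bbE\|\bm X^\top\bm X/n-\bm I\|_\F^2=d(d+1)/n\to0$. So, with probability tending to one,
\begin{equation}\label{eq:decomp}
\bm\Lambda=\bm X+\bm B+\bm R,\qquad \|\bm X\|_\op\le2\sqrt n,\qquad \|\bm B\|_\op\lesssim\sqrt n/t .
\end{equation}

\emph{The smallest singular value.} By \eqref{eq:decomp}, Lemmas~\ref{lem:ratio} and~\ref{lem:pairs}, and Markov's inequality,
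\begin{align*}
\Bigl\|\frac{\bm X^\top\bm\Lambda}{n}-\bm I\Bigr\|_\op
&\le\Bigl\|\frac{\bm X^\top\bm X}{n}-\bm I\Bigr\|_\F
+\frac{2\|\bm B\|_\op+2\|\bm R-\tilde{\bm R}\|_\F}{\sqrt n}
+\frac{\|\bm X^\top\tilde{\bm R}\|_\F}{n}\\
&=O_\bbP\Bigl(\frac d{\sqrt n}+\frac1t+\frac d{n^\alpha}\Bigr)=o_\bbP(1).
\end{align*}
When the left side is at most $1/2$, every $\bm u\in\bbR^d$ satisfies $n\|\bm u\|/2\le\|\bm X^\top\bm\Lambda\bm u\|\le\|\bm X\|_\op\|\bm\Lambda\bm u\|$. Hence the event
\[
G=\bigl\{\|\bm X\|_\op\le2\sqrt n,\ \text{ and }\ \|\bm\Lambda\bm u\|\ge\sqrt n\,\|\bm u\|/4\ \text{ for all }\bm u\bigr\}
\]
has probability tending to one. On $G$ the matrix $\bm\Lambda^\top\bm\Lambda$ is invertible.

\emph{The error.} Let $\bm P$ be the orthogonal projection onto the column space of $\bm\Lambda$. When $G$ and \eqref{eq:decomp} hold,
$\bm\Lambda(\hat{\bm\beta}_\lambda-\bm\beta)=\bm P(\bm Y-\bm\Lambda\bm\beta)=\bm P(\bm\varepsilon-\bm B\bm\beta-\bm R\bm\beta)$, and so
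\[
\|\hat{\bm\beta}_\lambda-\bm\beta\|\le\frac4{\sqrt n}\bigl(\|\bm P\bm\varepsilon\|+\|\bm B\bm\beta\|+\|\bm R\bm\beta\|\bigr).
\]
Since $\bm\varepsilon$ is independent of $\bm P$, we have $\bbE\|\bm P\bm\varepsilon\|^2\le\sigma_\varepsilon^2d\lesssim n/t^2$. By \eqref{eq:decomp}, $\|\bm B\bm\beta\|\lesssim\sqrt n/t$. By \eqref{eq:isotropy} and Lemma~\ref{lem:ratio}, $\bbE\|\bm R\bm\beta\|^2=n\,\bbE(\bm r_1^\top\bm\beta)^2\lesssim nd/(tn^\alpha)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:denoise}]
On $T_i$ we have $\bm\lambda_i-\bm x_i=(\bm\mu_i-\bm x_i)+\bm r_i$. By Lemmas~\ref{lem:mean}(b) and~\ref{lem:ratio}, this event contributes $O(d/t^2+d^2/(tn^\alpha))$. Off $T_i$ we use $\|\bm\lambda_i\|^2\le c^2\sum_{j\ne i}\|\bm z_j\|^2$. This bound is independent of $\xi_i$ and has mean $O(n^3)$, so by \eqref{eq:atypical} the event $T_i^c$ contributes $O(n^{-7})$.
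\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:predict}]
Let $\bm v=\bm\lambda_{n+1}-\bm x_{n+1}$. The preceding proof, with $n$ candidate neighbours in place of $n-1$, gives $\bbE\|\bm v\|^2\lesssim d\delta_n^2$. The conditional risk exceeds $\sigma_\varepsilon^2$ by
\[
\bbE\bigl[(\bm x_{n+1}^\top(\bm\beta-\hat{\bm\beta}_\lambda)-\bm v^\top\hat{\bm\beta}_\lambda)^2\mid\mathcal F_n\bigr]
\le2\|\hat{\bm\beta}_\lambda-\bm\beta\|^2+2\,\bbE\bigl[(\bm v^\top\hat{\bm\beta}_\lambda)^2\mid\mathcal F_n\bigr].
\]
Put $\bm h=\bm\Lambda(\bm\Lambda^\top\bm\Lambda)^{-1}\bm v$ on $G$, and $\bm h=\bm0$ otherwise. Then $\bm h$ is independent of $\bm\varepsilon$ and $\|\bm h\|\le4\|\bm v\|/\sqrt n$. The vector $\bm X^\top\bm h$ is equivariant and has norm at most $8\|\bm v\|$. By \eqref{eq:isotropy},
\[
\bbE\bigl[\indic_G(\bm v^\top\hat{\bm\beta}_\lambda)^2\bigr]=\bbE(\bm h^\top\bm Y)^2
=\bbE(\bm\beta^\top\bm X^\top\bm h)^2+\sigma_\varepsilon^2\,\bbE\|\bm h\|^2\lesssim\delta_n^2 .
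\]
Since $G\in\mathcal F_n$ and $\bbP(G)\to1$, the claim follows from Markov's inequality and Theorem~\ref{thm:main}.
\end{proof}

\section{Lemmas required for the proof of Theorem~\ref{thm:main}}\label{app:lemmas}

The lemmas of this section assume only \eqref{eq:regime}.

\subsection{The mean of a selected neighbour}

\begin{lemma}\label{lem:mean}
For $k=1,2$, the following hold uniformly on $T_i$:
\begin{enumerate}
\item[(a)] $q_i\asymp m/n$, and hence $m_i\asymp m$;
\item[(b)] $\bm\mu_i^{(k)}=\theta_i\bm x_i^{(k)}$ for a scalar $\theta_i=1+O(1/t)$;
\item[(c)] $\bbE\bigl[\|c\bm z_j^{(k)}-\bm\mu_i^{(k)}\|^2\mid\xi_i,A_{ij}=1\bigr]\lesssim d^2/t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $k=1$; for $k=2$, exchange the blocks. Condition throughout on a value of $\xi_i$ in $T_i$. The variables
\[
U=\frac{\bm x_i^\top\bm x_j}{\|\bm x_i\|},\qquad
V=\frac{\bm z_i^{(2)\top}\bm z_j^{(2)}}{s\|\bm z_i^{(2)}\|}
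\]
are jointly Gaussian, each with mean $0$ and variance $1$. The geometric edge is the event $U\ge a$, and the attention test is the event $V\ge b$. By the definition of $T_i$, the two thresholds and the correlation $\rho_i$ of $U$ and $V$ satisfy
\[
a=\frac{t\sqrt d}{\|\bm x_i\|}=t+O(t^{-1}),\quad
b=\frac{t\sqrt d}{2s\|\bm z_i^{(2)}\|}=\rho t+O(t^{-1}),\quad
\rho_i=\frac{\bm x_i^{(2)\top}\bm z_i^{(2)}}{s\|\bm x_i\|\|\bm z_i^{(2)}\|}=\rho+O(t^{-2}).
\]
In particular $\varphi(a)\asymp\varphi(t)$ and $\rho_ia-b=O(1/t)$. As $\rho\le1/\sqrt2$, the function
\[
g(u)=\bbP(V\ge b\mid U=u)=\Phi\Bigl(\frac{\rho_iu-b}{\sqrt{1-\rho_i^2}}\Bigr)
\]
is $O(1)$-Lipschitz, and $g(a)=1/2+O(1/t)$. Averaging over $e_{ij}$ gives
\begin{equation}\label{eq:A}
\bbE[A_{ij}\mid\xi_j]=(1-p)\indic\{U\ge a,V\ge b\}+p\,\indic\{V\ge b\}.
\end{equation}

(a) Since $e^{-v^2/2}g(a+v)=g(a)+O(v)$ for $v\ge0$,
\[
\bbP(U\ge a,V\ge b)=\varphi(a)\int_0^\infty e^{-av}e^{-v^2/2}g(a+v)\,dv
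=\varphi(a)\Bigl(\frac{g(a)}a+O(a^{-2})\Bigr)\asymp\frac{n^{\alpha-1}}t .
\]
The ER term satisfies $p\,\bbP(V\ge b)\le pe^{-b^2/2}\lesssim n^{\gamma-1-\rho^2(1-\alpha)}$. By the condition on $\gamma$, it is smaller by a positive power of $n$. Therefore
\begin{equation}\label{eq:q}
q_i=(1-p)\,\bbP(U\ge a,V\ge b)+p\,\bbP(V\ge b)=\frac{\varphi(a)g(a)}a\bigl(1+O(1/t)\bigr)\asymp\frac mn .
\end{equation}

(b) The vector $\bm z_j^{(1)}$ is jointly Gaussian with $(U,V)$ and independent of $V$. So, given $V$, it still has mean zero, and its covariance with $U$ is still $\bm\kappa=\bm x_i^{(1)}/\|\bm x_i\|$. Let $f(\cdot\mid V)$ be the Gaussian density of $U$ given $V$. Linear regression on $U$ gives
\[
\bbE[\bm z_j^{(1)}\mid U,V]=\bm\kappa\,\frac{U-\rho_iV}{1-\rho_i^2}=-\bm\kappa\,\frac{f'(U\mid V)}{f(U\mid V)} .
\]
Integrating first over $U\ge a$ and then over $V\ge b$, we obtain
\begin{equation}\label{eq:stein}
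\bbE\bigl[\bm z_j^{(1)}\indic\{U\ge a,V\ge b\}\bigr]=\bm\kappa\int_b^\infty f(a\mid v)\varphi(v)\,dv=\bm\kappa\,\varphi(a)g(a).
\end{equation}
The last step holds because the integrand is the joint density of $(U,V)$ at $(a,v)$. Independence also gives $\bbE[\bm z_j^{(1)}\indic\{V\ge b\}]=\bm0$. By \eqref{eq:A}, $\bm\mu_i^{(1)}=c(1-p)\varphi(a)g(a)\bm\kappa/q_i$. By \eqref{eq:q}, this equals $\theta_i\bm x_i^{(1)}$ with
\[
\theta_i=\frac{ca}{\|\bm x_i\|}\bigl(1+O(1/t)\bigr)=\frac d{\|\bm x_i\|^2}\bigl(1+O(1/t)\bigr)=1+O(1/t).
\]

(c) Splitting according to $T_j$ and using \eqref{eq:atypical} and (a), we get $\bbE[A_{ij}\|\bm z_j\|^2]\lesssim dq_i+n^{-10}\lesssim dq_i$. The variance in (c) is at most the corresponding second moment, which is thus $O(c^2d)=O(d^2/t^2)$.
\end{proof}

\subsection{The random denominator}

\begin{lemma}\label{lem:ratio}
We have $\bbE\|\bm r_i\|^2\lesssim d^2/(tn^\alpha)$ and $\bbE\|\bm r_i-\tilde{\bm r}_i\|^2\lesssim d^2/n^{2\alpha}$.
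\end{lemma}

\begin{proof}
Both vectors vanish off $T_i$. Fix $k$ and condition on a value of $\xi_i$ in $T_i$. The pairs $(A_{ij},\bm z_j)$, $j\ne i$, are then i.i.d. So $D_i$ is Binomial$(n-1,q_i)$ and, given the set of selected neighbours, their vectors $c\bm z_j^{(k)}$ are i.i.d.\ with mean $\bm\mu_i^{(k)}$. By Lemma~\ref{lem:mean}(c),
\[
\bbE\bigl[\|\bm r_i^{(k)}\|^2\mid D_i\bigr]\lesssim\frac{d^2}{t^2(D_i+1)} .
\]
This also holds when $D_i=0$, since $\|\bm\mu_i^{(k)}\|^2\lesssim d\le d^2/t^2$. The binomial theorem gives
\[
\bbE\frac1{D_i+1}=\frac{1-(1-q_i)^n}{nq_i}\le\frac1{m_i}.
\]
Writing $D_i-m_i=(D_i+1)-(m_i+1)$ and expanding, we deduce
\[
\bbE\frac{(D_i-m_i)^2}{D_i+1}\le-(m_i+1)+\frac{(m_i+1)^2}{m_i}=1+\frac1{m_i}\le2 .
\]
Since $\bm r_i^{(k)}-\tilde{\bm r}_i^{(k)}=(m_i-D_i)\bm r_i^{(k)}/m_i$, the two expectations in the lemma are $O(d^2/(t^2m))$ and $O(d^2/(t^2m^2))$. It remains to recall that $tm=n^\alpha$.
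\end{proof}

\subsection{The sum over pairs}

\begin{lemma}\label{lem:pairs}
We have $\bbE\|\bm X^\top\tilde{\bm R}\|_\F^2\lesssim nd^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, the $k$-th column block of $\bm X^\top\tilde{\bm R}$ is $\sum_{i\ne j}\bm H_{ij}$, where
\[
\bm H_{ij}=\frac{\indic_{T_i}A_{ij}}{m_i}\,\bm x_i\bigl(c\bm z_j^{(k)}-\bm\mu_i^{(k)}\bigr)^\top .
\]
This matrix is a function of $(\xi_i,\xi_j,e_{ij})$, and $\bbE[\bm H_{ij}\mid\xi_i]=\bm0$ by the definition of $\bm\mu_i^{(k)}$.

Expand the squared norm into the terms $\bbE\operatorname{tr}(\bm H_{ij}^\top\bm H_{i'j'})$. If $j\notin\{i',j'\}$, the term vanishes on integrating over $(\xi_j,e_{ij})$. It likewise vanishes if $j'\notin\{i,j\}$. The remaining terms have either $\{i,j\}=\{i',j'\}$, or $j=j'$ and $i\ne i'$. In the first case we use Cauchy--Schwarz. In the second, the two factors are i.i.d.\ given $\xi_j$. Hence
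\[
\bbE\Bigl\|\sum_{i\ne j}\bm H_{ij}\Bigr\|_\F^2\le2n^2\,\bbE\|\bm H_{12}\|_\F^2+n^3\,\bbE\|\bar{\bm H}\|_\F^2,
\qquad\bar{\bm H}=\bbE[\bm H_{12}\mid\xi_2].
\]
By Lemma~\ref{lem:mean}(a) and (c),
\[
\bbE\|\bm H_{12}\|_\F^2\lesssim\frac d{m^2}\cdot\frac mn\cdot\frac{d^2}{t^2}=\frac{d^2}n\cdot\frac d{tn^\alpha}\le\frac{d^2}n .
\]

It remains to show that $\bbE\|\bar{\bm H}\|_\F^2\lesssim d^2/n^2$. We always have $\|\bm H_{12}\|_\F\lesssim d(1+\|\bm z_2\|)$, so by \eqref{eq:atypical} the event $T_2^c$ contributes $O(d^2n^{-10})$. On $T_2$, the symmetry $A_{12}=A_{21}$ gives $\bbE[A_{12}\mid\xi_2]=q_2\lesssim m/n$. Write
\[
\bar{\bm H}=c\,\bm\nu\,\bm z_2^{(k)\top}-\bbE\Bigl[\frac{\indic_{T_1}A_{12}}{m_1}\,\bm x_1\bm\mu_1^{(k)\top}\Bigm|\xi_2\Bigr],
\qquad
\bm\nu=\bbE\Bigl[\frac{\indic_{T_1}A_{12}}{m_1}\,\bm x_1\Bigm|\xi_2\Bigr].
\]
By Lemma~\ref{lem:mean}(a) and (b), the second term of $\bar{\bm H}$ has Frobenius norm $O(dq_2/m)=O(d/n)$. For the first term, take any unit vector $\bm u$ and split according to whether the standard normal variable $\bm u^\top\bm x_1$ exceeds $t$ in absolute value:
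\[
|\bm u^\top\bm\nu|\lesssim\frac1m\,\bbE\bigl[A_{12}|\bm u^\top\bm x_1|\bigm|\xi_2\bigr]\le\frac{tq_2+2\varphi(t)}m\lesssim\frac tn .
\]
So $\|\bm\nu\|\lesssim t/n$, and the first term has Frobenius norm $c\,\|\bm\nu\|\,\|\bm z_2^{(k)}\|\lesssim d/n$ as well.
\end{proof}

\end{document}
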